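\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{The non-linear multiple stopping problem with Bermudan strategies:
a direct proof of the reduction theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textit{Abstract:}
Grigorova, Quenez and Yuan showed that, for a class of non-linear evaluations
and Bermudan strategies, an optimal $d$-stopping problem with $p$-integrable
reward and value has the same value as a single stopping problem with a new
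reward. We give a short, self-contained proof which uses neither
supermartingales nor Snell envelopes. It requires only that the evaluations be
monotone and consistent, satisfy the generalized zero-one law, and be continuous
from below along constant shifts. The additional locality hypotheses of the
original proof are thus removed, and its Fatou hypothesis is weakened.

\section{Introduction}
The \textbf{reduction approach} to multiple stopping is due to Kobylanski,
Quenez and Rouy-Mironescu \cite{KQR}, who worked with linear conditional
expectations. It replaces the choice of $d$ stopping times by the choice of the
earliest one, rewarded by the best use of the other $d-1$. Li obtained
reductions for sublinear filtration-consistent expectations \cite{Li1} and, with
additive rewards, for concave $g$-expectations \cite{Li2}. Grigorova, Quenez and
Yuan \cite{GQY} treated \textbf{non-linear evaluations with two time indices}
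and Bermudan strategies, without convexity or translation invariance. Their
central result is the reduction theorem (Theorem~1 of \cite{GQY} for $d=2$, and
Theorem~3 for general $d$).

Their proof follows the plan of \cite{KQR}. It starts from a locality property
for vectors of stopping times, for which special hypotheses are introduced:
(vi~bis), (vi~ter) and Property~1 of \cite{GQY}. The value family is then shown
to be admissible, to have monotone maximising sequences, and to be a non-linear
supermartingale. Finally, the new reward has to be admissible, so that the Snell
envelope theorem \cite[Theorem~2.1]{GQY0} can be applied to it.

We replace this chain by two observations. First, if all the components of a
strategy are stopped at a common time, the reward becomes a family indexed by
\emph{one} stopping time. The zero-one law for a single stopping time then gives
locality for every $d$, with no further hypothesis. Second, one countable
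pasting produces a strategy which starts at a prescribed time and attains the
new reward up to a \emph{constant} error. The theorem follows by applying the
evaluation to this strategy.

We have not found the first observation (Lemma~\ref{local}) in earlier work. The
second is the classical pasting of $\varepsilon$-optimal controls from dynamic
programming, a relative of the interchange theorems in \cite[Theorem~14.60]{RW}
and \cite{Sh}. The upper bound in Step~1 of our proof, obtained by conditioning
at the earliest stopping time, is the argument of \cite{KQR}, also used in
\cite{GQY}. The only result that the proof quotes is the existence of the
essential supremum.

Section~\ref{S2} lists the definitions and hypotheses. In Section~\ref{S3} we
state the problem and prove locality. Subsection~\ref{S31} contains the
reduction theorem, for all $d\geq2$ at once, and Subsection~\ref{S32} recovers
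the optimality conditions of \cite{GQY}. The examples of Section~\ref{S4} show
that our continuity hypothesis is strictly weaker than the Fatou property, and
that it cannot be omitted.

\section{The framework}\label{S2}
The setting is that of \cite{GQY}. We fix a horizon $T\in(0,\infty)$, an
exponent $p\in[1,+\infty]$, and a probability space $(\Omega,\cf,P)$ with a
complete, right-continuous filtration $(\cf_t)_{t\in[0,T]}$. All relations
between random variables hold almost surely.

Let $0=\theta_0\leq\theta_1\leq\cdots$ be stopping times with limit $T$. The set
$\Theta$ of \textbf{Bermudan stopping strategies} consists of the stopping times
$\tau$ such that $\tau(\omega)\in\{\theta_k(\omega):k\in\N\}\cup\{T\}$ for
almost every $\omega$. For $S\in\Theta$, we put
$\Theta_S=\{\tau\in\Theta:\tau\geq S\}$.

The set $\Theta$ is stable under $\wedge$ and $\vee$. It is also stable under
\textbf{pasting}: if $(B_k)$ is a finite or countable partition of $\Omega$ into
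sets of $\cf_S$, and if $\nu_k\in\Theta_S$, then
$\sum_k\nu_k\one_{B_k}\in\Theta_S$. Indeed, this sum takes permitted values, and
$B_k\cap\{\nu_k\leq t\}\in\cf_t$ because $B_k\in\cf_{\nu_k}$.

For $\bt=(\tau_1,\dots,\tau_d)\in\Theta^d$ and $\nu\in\Theta$, we write
\begin{gather*}
\min\bt=\tau_1\wedge\dots\wedge\tau_d,\qquad
\max\bt=\tau_1\vee\dots\vee\tau_d,\\
\bt\wedge\nu=(\tau_1\wedge\nu,\dots,\tau_d\wedge\nu).
\end{gather*}

\begin{definition}
A family $(\psi(\bt))_{\bt\in\Theta^d}$ is \textbf{$d$-admissible and
$p$-integrable} if, for all $\bt,\bt'\in\Theta^d$, we have
$\psi(\bt)\in L^p(\cf_{\max\bt})$, and $\psi(\bt)=\psi(\bt')$ on $\{\bt=\bt'\}$.
When $d=1$, we say \textbf{admissible} instead of $1$-admissible.
\end{definition}

We are given operators $\rho_{S,\tau}$, for $S\in\Theta$ and $\tau\in\Theta_S$.
Throughout Section~\ref{S3} they have the following properties, labelled to
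match \cite{GQY}.
\begin{itemize}
\item[(i)] $\rho_{S,\tau}$ maps $L^p(\cf_\tau)$ into $L^p(\cf_S)$.
\item[(iv)] \emph{Monotonicity.} If $\eta\leq\eta'$, then
$\rho_{S,\tau}[\eta]\leq\rho_{S,\tau}[\eta']$.
\item[(v)] \emph{Consistency.} If $S\leq\theta\leq\tau$ in $\Theta$, then
$\rho_{S,\tau}=\rho_{S,\theta}\circ\rho_{\theta,\tau}$.
\item[(vi)] \emph{Generalized zero-one law.} If $\xi$ is an admissible
$p$-integrable family, and if $\tau,\tau'\in\Theta_S$ agree on $A\in\cf_S$, then
$\rho_{S,\tau}[\xi(\tau)]=\rho_{S,\tau'}[\xi(\tau')]$ on $A$.
\item[(vii$'$)] \emph{Continuity from below along constant shifts.} For
$\eta\in L^p(\cf_\tau)$,
\[
\rho_{S,\tau}[\eta]\leq\liminf_{n\to\infty}\rho_{S,\tau}[\eta-1/n].
\]
\end{itemize}

\begin{remark}\label{hyp}
The monotone Fatou property (vii) of \cite{GQY} asks that
$\rho_{S,\tau}[\eta]\leq\liminf_n\rho_{S,\tau}[\eta_n]$ whenever
$\eta_n\uparrow\eta$ with $\eta_n,\eta\in L^p(\cf_\tau)$. Property (vii$'$) is
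the case $\eta_n=\eta-1/n$. Hence all operators allowed in \cite{GQY} are
allowed here. Properties (ii), (iii), (vi~bis), (vi~ter), (viii), (ix) and
Property~1 of that paper are not assumed.
\end{remark}

\section{The non-linear optimal $d$-stopping problem}\label{S3}
Let $d\geq2$ and let $\psi$ be a $d$-admissible, $p$-integrable family. For
$S\in\Theta$ and $\bt\in\Theta_S^d$, the evaluation of the strategy $\bt$ and
the value of the problem are
\[
J_S(\bt)=\rho_{S,\max\bt}[\psi(\bt)],\qquad
V(S)=\esssup_{\bt\in\Theta_S^d}J_S(\bt).
\]
Recall that every non-empty family of random variables has an essential
supremum, and that it is the supremum of some countable subfamily
\cite[Appendix~A.5]{FS}. We keep the integrability assumption of \cite{GQY}.

\begin{assumption}\label{int}
$V(S)\in L^p$ for all $S\in\Theta$.
\end{assumption}

\begin{lemma}[Locality]\label{local}
If $\bt,\bt'\in\Theta_S^d$ agree on $A\in\cf_S$, then $J_S(\bt)=J_S(\bt')$
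on~$A$.
\end{lemma}

\begin{proof}
For $\nu\in\Theta$, put $\xi(\nu)=\psi(\bt\wedge\nu)$. This family is admissible
and $p$-integrable, because $\max(\bt\wedge\nu)\leq\nu$, and
$\bt\wedge\nu=\bt\wedge\nu'$ on $\{\nu=\nu'\}$. Let
$\sigma=(\max\bt)\one_A+S\one_{A^c}\in\Theta_S$. By (vi),
\[
J_S(\bt)=\rho_{S,\max\bt}[\xi(\max\bt)]
=\rho_{S,\sigma}[\psi(\bt\wedge\sigma)]\quad\text{on }A.
\]
The vector $\bt\wedge\sigma$ equals $\bt$ on $A$ and $(S,\dots,S)$ on $A^c$. So
neither $\sigma$ nor $\bt\wedge\sigma$ changes when $\bt$ is replaced by $\bt'$.
\end{proof}

\subsection{Reduction approach}\label{S31}
For $\theta\in\Theta$ and $1\leq i\leq d$, let $u^{(i)}(\theta)$ be the value of
the $(d-1)$-stopping problem in which the $i$-th component is fixed at $\theta$,
and let $\phi(\theta)$ be the best of these values:
\[
u^{(i)}(\theta)=\esssup_{\bt\in\Theta_\theta^d,\ \tau_i=\theta}J_\theta(\bt),
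\qquad
\phi(\theta)=\max_{1\leq i\leq d}u^{(i)}(\theta).
\]
Since $J_\theta(\theta,\dots,\theta)\leq\phi(\theta)\leq V(\theta)$, we have
$\phi(\theta)\in L^p(\cf_\theta)$. The single stopping problem with reward
$\phi$ has value
\[
u(S)=\esssup_{\theta\in\Theta_S}\rho_{S,\theta}[\phi(\theta)].
\]

\begin{theorem}[Reduction]\label{main}
Assume \textup{(i), (iv), (v), (vi), (vii$'$)} and Assumption~\ref{int}. Then
$u(S)=V(S)$ for every $S\in\Theta$. More precisely, for every
$\theta\in\Theta_S$,
\begin{equation}\label{fibre}
\rho_{S,\theta}[\phi(\theta)]=\esssup_{\bt\in D_\theta}J_S(\bt),
\quad\text{where }D_\theta=\{\bt\in\Theta^d:\min\bt=\theta\}.
\end{equation}
\end{theorem}

\begin{proof}
As $\Theta_S^d$ is the union of the sets $D_\theta$, $\theta\in\Theta_S$, it is
enough to prove \eqref{fibre}. By consistency,
\begin{equation}\label{tower}
J_S(\bt)=\rho_{S,\theta}[J_\theta(\bt)]\quad\text{for }\bt\in D_\theta.
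\end{equation}

\noindent\textbf{Step 1:} Let $\bt\in D_\theta$. Replacing $\tau_i$ by $\theta$
leaves $\bt$ unchanged on the event $\{\tau_i=\theta\}\in\cf_\theta$. By
Lemma~\ref{local}, $J_\theta(\bt)\leq u^{(i)}(\theta)$ on this event. These $d$
events cover $\Omega$, so $J_\theta(\bt)\leq\phi(\theta)$. By \eqref{tower} and
monotonicity, $J_S(\bt)\leq\rho_{S,\theta}[\phi(\theta)]$.

\medskip
\noindent\textbf{Step 2:} Each $u^{(i)}(\theta)$ is the supremum of $J_\theta$
over a countable subset of $D_\theta$. Hence
$\phi(\theta)=\sup_kJ_\theta(\bt^k)$ for some sequence $(\bt^k)$ in $D_\theta$.
Given $n\geq1$, let $K$ be the first index $k$ such that
$J_\theta(\bt^k)>\phi(\theta)-1/n$. This index is $\cf_\theta$-measurable and
a.s.\ finite. By pasting, $\hat\bt=\sum_k\bt^k\one_{\{K=k\}}$ belongs to
$D_\theta$. Lemma~\ref{local}, applied on each event $\{K=k\}$, gives
$J_\theta(\hat\bt)>\phi(\theta)-1/n$. By monotonicity and \eqref{tower},
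\[
\rho_{S,\theta}[\phi(\theta)-1/n]\leq J_S(\hat\bt)
\leq\esssup_{\bt\in D_\theta}J_S(\bt).
\]
We let $n\to\infty$ and use (vii$'$).
\end{proof}

By Remark~\ref{hyp}, this proves Theorem~3 of \cite{GQY}. Theorem~1 of
\cite{GQY} is the case $d=2$, where $u^{(2)}$ and $u^{(1)}$ are written $v_1$
and $v_2$. The rest of the paper consists of consequences and examples.

\subsection{Optimal stopping times}\label{S32}
The next two propositions are the optimality conditions of
\cite[Subsections~3.1 and~4.2]{GQY}, which go back to \cite{KQR} in the linear
case. They hold under the hypotheses of Theorem~\ref{main}. Both are read off
from the following chain, valid for $\theta^*\in\Theta_S$ and
$\bt^*\in D_{\theta^*}$:
\begin{equation}\label{chain}
J_S(\bt^*)=\rho_{S,\theta^*}[J_{\theta^*}(\bt^*)]
\leq\rho_{S,\theta^*}[\phi(\theta^*)]\leq u(S)=V(S).
\end{equation}

\begin{proposition}[Sufficient condition]
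Suppose that $\theta^*\in\Theta_S$ attains $u(S)$ and that, for each $i$, a
vector $\bt^{i}\in\Theta_{\theta^*}^d$ with $i$-th component $\theta^*$ attains
$u^{(i)}(\theta^*)$. Let $B_1,\dots,B_d\in\cf_{\theta^*}$ be a partition of
$\Omega$ with $\phi(\theta^*)=u^{(i)}(\theta^*)$ on $B_i$. Then
$\bt^*=\sum_i\bt^{i}\one_{B_i}$ attains $V(S)$.
\end{proposition}

\begin{proof}
We have $\bt^*\in D_{\theta^*}$ by pasting, and
$J_{\theta^*}(\bt^*)=\phi(\theta^*)$ by Lemma~\ref{local}. So both inequalities
in \eqref{chain} are equalities.
\end{proof}

We call $\rho$ \textbf{strictly monotone} if $\eta\leq\eta'$ and
$\rho_{S,\tau}[\eta]=\rho_{S,\tau}[\eta']$ together imply $\eta=\eta'$.

\begin{proposition}[Necessary condition]
If $\bt^*\in\Theta_S^d$ attains $V(S)$, then $\theta^*=\min\bt^*$ attains
$u(S)$. If in addition $\rho$ is strictly monotone, then
$J_{\theta^*}(\bt^*)=u^{(i)}(\theta^*)$ on $\{\tau_i^*=\theta^*\}$, for each $i$.
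\end{proposition}

\begin{proof}
The two ends of \eqref{chain} are equal, which gives the first claim. Strict
monotonicity then gives $J_{\theta^*}(\bt^*)=\phi(\theta^*)$. On
$\{\tau_i^*=\theta^*\}$, Step~1 places $u^{(i)}(\theta^*)$ between these two
quantities.
\end{proof}

\begin{remark}[Existence]
We make no claim that the suprema are attained. For $d=2$, this separate question
is the subject of \cite[Theorem~2]{GQY}. At least for $p=1$, that statement (in
the version of April 2025) needs a further hypothesis, as the following example
shows.

Take a deterministic, strictly increasing grid $(\theta_k)$. Let
$X_1,X_2,\dots$ be independent and uniform on $\{1/2,3/2\}$, let the filtration
be generated by observing $X_k$ at time $\theta_k$, and let
$\rho_{S,\tau}=E[\,\cdot\,|\cf_S]$. Properties (i)--(ix) of \cite{GQY} hold. The
martingale $M_{\theta_k}=X_1\cdots X_k$ tends to $M_T:=0$. Put
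$\psi(\tau_1,\tau_2)=(\tau_1/T)M_{\tau_1}$. By optional sampling,
$0\leq\phi(S)\leq V(S)\leq M_S$. Hence Assumption~\ref{int} holds. The
semicontinuity conditions at $T$ of \cite[Assumption~2]{GQY} hold too, since
$M_{\theta_k}\to0$ and $\psi$ does not depend on $\tau_2$. The choice
$\tau_1=\theta_k$ has expected reward $\theta_k/T$, so $V(0)=1$. But
$E[\psi(\tau_1,\tau_2)]$ is $0$ if $\tau_1=T$ a.s., and is strictly less than
$E[M_{\tau_1}]\leq1$ otherwise. No pair is optimal.
\end{remark}

\section{Examples of non-linear operators}\label{S4}

\subsection{Translation invariant operators}
Property (vii$'$) is automatic if $\rho_{S,\tau}[\eta+c]=\rho_{S,\tau}[\eta]+c$
for constants $c$. Theorem~\ref{main} therefore applies to the dynamic concave
utilities of \cite[Subsection~5.2]{GQY} without property (vii), which is imposed
on them there as an extra condition.

For an operator which fails (vii), take $p=+\infty$ and let
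$\rho_{S,\tau}[\eta]$ be the largest $\cf_S$-measurable minorant of $\eta$. This
worst-case evaluation satisfies (i), (iv), (v), (vi) and is translation
invariant. Suppose that $\cf_0$ is trivial and that $\cf_T$ contains events
$A_n\uparrow\Omega$ with $P(A_n)<1$. Then $\rho_{0,T}[\one_{A_n}]=0$ for all
$n$, whereas $\rho_{0,T}[1]=1$.

\subsection{An operator for which the reduction fails}
Let $\Omega$ be a single point, let $T=1$, and let $\theta_k=k/(k+1)$. Put
$\rho_{0,\tau}[x]=\lfloor x\rfloor$ for $\tau>0$, and let all the other
operators be the identity. Properties (i), (iv), (v) and (vi) hold. For the
bounded reward $\psi(\tau_1,\tau_2)=\tau_1\one_{\{\tau_1<1\}}$ we have $V(0)=0$.
However, $\phi(\theta_1)=\sup_k\theta_k=1$, so that $u(0)\geq1$. Thus (vii$'$)
cannot be omitted from Theorem~\ref{main}.

\end{document}
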